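# Best-Case Conditioning of Multi-Agent Learning from Learners in Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent "Learning from a Learner" problem, an observer infers rewards by watching agents that run multi-agent soft policy iteration. The known error bound turns accurate one-step predictions of the policy updates into an accurate reward, but only after averaging over the opponents' policy. We ask how well the predictions along a whole run can control the joint-action reward, in the most favourable game. Let rewards lie in $[0,1]$, let $n$ be the number of joint actions of the opponents, and let $\alpha$ be the entropy coefficient. For fixed $\alpha$ and a fixed number of agents, we prove that in *every* matrix game the constant of such a bound is at least $n^{\Omega(\log n)}$, whether or not the run converges. The same holds, at a fixed discount, in every finite Markov game that has a state with action-independent transitions. Conversely, for each $\alpha$ below an absolute constant and infinitely many $n$, we construct a two-agent matrix game with constant $n^{O(\log n)}$. For two-agent matrix games, a polynomial constant is impossible if $1/\alpha=o(\sqrt{\log n/\log\log n})$. It is attained for infinitely many $n$ if $1/\alpha\ge(\log n)^{1/2+\eta}$, for any fixed $\eta>0$.

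## 1. Introduction

Inverse reinforcement learning (IRL) tries to explain observed behaviour by a reward function. When several agents interact, much of the value of a reward lies in its dependence on what the others do. To anticipate a car at a junction, one needs its reward when the other car yields and its reward when the other car does not. An average over the present traffic says little once the traffic changes.

Agents in equilibrium reveal only one such average. Agents that are still learning look more promising, since each update answers a new opponent policy. Caliskan, Chini and Maghsudi (2023) proposed the MA-LfL algorithm for agents that follow multi-agent soft policy iteration (MA-SPI). Their Theorem 6.1 considers a candidate reward that predicts the log-probabilities of one update within $\delta$. It shows that the *opponent-averaged* candidate is then correct within $(1+\gamma)\alpha\delta$, up to shaping. The algorithm, however, fits a *joint-action* reward to all the updates of a run. The natural strengthening of the theorem would bound the error of that reward by $\kappa\alpha\delta$, with a moderate constant $\kappa$, at least in games where learning is varied enough.

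A worst-case counterexample would say little, because some runs never move. Here we study the best case. We may design the game, and the observer may watch the exact policies forever. Write $\beta=1/\alpha$, and let $\kappa^*(n,\beta)$ be the best constant among all two-agent matrix games with rewards in $[0,1]$ and $n$ opponent actions. For every fixed $\beta$ above an absolute constant, we prove

$$\frac{c\,\ln^2 n}{\beta^2\ln\beta}\ \le\ \ln\kappa^*(n,\beta)\ \le\ \frac{C\ln^3\beta\,\ln^2 n}{\beta^2}.$$

The lower bound holds for all large $n$ and the upper bound for infinitely many $n$. Throughout, $c$ and $C$ denote positive absolute constants.

So at a fixed entropy coefficient, no assumption on the true matrix game gives a polynomial bound for tabular reward estimates. Cycles and chaos do not suffice. They do help a great deal, since the constant is exponential in $n$ when the updates contract (Remark 5.5). Our bounds also show that polynomial conditioning first becomes possible at $\beta=(\ln n)^{1/2+o(1)}$.

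## 2. Related Work

Learning from a learner was introduced by Jacq et al. (2019) and extended to games by Caliskan et al. (2023). Other models of a single learner are treated by Ramponi et al. (2020) and Abdel Sadek et al. (2026). Identifiability from optimal or equilibrium behaviour is studied by Cao et al. (2021), Rolland et al. (2022) and Freihaut & Ramponi (2024). Ziani et al. (2016) recover a game when the matrix of observed equilibria is well conditioned. We ask whether a learning process can supply well-conditioned observations.

The closest quantitative result we know is due to Liu & Lin (2026). If the opponents' policies lie within $\eta$ of a common product policy, they show that identification fails or the smallest identified singular value is $O(\eta^d)$, where $d$ is the degree of interaction among opponents. Their policies are given externally, their clustering is a hypothesis, and $d=1$ for two agents. Our policies are produced by the learners and need not cluster. We know of no earlier superpolynomial bound that covers every matrix game, and of no matching construction.

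Several of our tools are classical. The covering lemma combines the sampling of mixed strategies (Althöfer, 1994) with the iterated coverings used for attractors (Mallet-Paret, 1976). The lifting to tensor powers is Carleman's (1932). Related estimates for holomorphic maps either depend on the dimension (Bandtlow & Jenkinson, 2008) or concern polynomial decay of widths under one map (Cohen & DeVore, 2016). Chaos in learning in games is well known (Galla & Farmer, 2013). Our construction controls it with Kashin's (1977) theorem, used in the spirit of Lyubarskii & Vershynin (2010). It selects a run by the determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011).

## 3. Problem Setting

We consider a Markov game with $N\ge2$ agents, discount $\gamma\in[0,1)$ and entropy coefficient $\alpha=1/\beta>0$.

**Assumption 3.1.** The state and action sets are finite, every agent has at least two actions, and the true rewards take values in $[0,1]$.

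Fix an agent $i$. We write $a$ for its action, $b$ for the joint action of its opponents, and $n$ for the number of values of $b$.

**Definition 3.2.** A *run* of MA-SPI is a sequence of product policies $\boldsymbol\pi_0,\boldsymbol\pi_1,\dots$ such that, for every agent $j$,
$$\pi^j_{h+1}(\cdot|s)\propto\exp\big(\beta\,\widetilde Q^j_h(s,\cdot)\big).$$
Here $\widetilde Q^j_h(s,a^j)$ is the expectation of $R^j_0+\sum_{t\ge1}\gamma^t\big(R^j_t+\alpha\mathcal H(\pi_h^j(\cdot|s_t))\big)$ under $\boldsymbol\pi_h$, given the first state $s$ and the first own action $a^j$, and $\mathcal H$ is the Shannon entropy.

**Definition 3.3.** A state is *uncontrolled* if its transition law does not depend on the joint action. A *matrix game* is a game with one state.

Absorbing states, reset states and the state of a matrix game are uncontrolled. At such a state $s$ the continuation value cancels from the update. With $y_h=\boldsymbol\pi_h^{-i}(\cdot|s)$, we get
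$$\pi^i_{h+1}(a|s)\propto\exp\Big(\beta\sum_b R^i(s,a,b)\,y_h(b)\Big).\tag{1}$$

### 3.1. The Condition Number of a Run

A *shaping* is a function $sh(s,a,b)=V(s)-\gamma\,\mathbb E[V(s')\mid s,a,b]$, for some function $V$ of the state.

**Definition 3.4.** For a real-valued candidate reward $\hat R$, let $\hat\pi^i_{h+1}$ be the update computed from the true $\boldsymbol\pi_h$ with $\hat R$ in place of $R^i$. Define
$$\mathrm{err}(\hat R)=\alpha\sup_{h,s,a}\big|\ln\hat\pi^i_{h+1}(a|s)-\ln\pi^i_{h+1}(a|s)\big|,\qquad \mathrm{dist}(\hat R,R^i)=\inf_{sh,f}\|\hat R-R^i-sh-f\|_\infty ,$$
where $f$ ranges over functions of $(s,b)$. The *condition number* $\kappa\in[0,\infty]$ of the run is the least constant such that $\mathrm{dist}(\hat R,R^i)\le\kappa\,\mathrm{err}(\hat R)$ for all $\hat R$.

*Remark 3.5.* A term $f(s,b)$ never affects (1), so we do not count it as an error. Forgiving it only strengthens a lower bound. In a matrix game $\kappa$ does not depend on $\gamma$.

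**Definition 3.6.** The *spread* of a run at an uncontrolled state is $\omega=\min_{\|v\|_\infty=1}\sup_h|\langle v,y_h\rangle|$.

**Lemma 3.7.** *(a) Let $s$ be uncontrolled, $\|v\|_\infty=1$ and $\sup_h|\langle v,y_h\rangle|\le\delta$. Let $\chi$ be a nonconstant $\pm1$-valued function of $a$, and obtain $\hat R$ by adding $\chi(a)v(b)$ to $R^i$ at $s$. Then $\mathrm{dist}(\hat R,R^i)\ge1$, and every $\widetilde Q^i_h$ changes by at most $\delta/(1-\gamma)$. Hence $\kappa\ge(1-\gamma)/(2\delta)$.*

*(b) In a matrix game, $\kappa\le1/\omega$.*

*Proof.* (a) In every round the opponent-averaged reward changes by at most $\delta$, and the entropy terms are unchanged. This bounds the change of $\widetilde Q_h^i$ and gives $\mathrm{err}(\hat R)\le2\delta/(1-\gamma)$. At $s$, both $sh$ and $f$ are constant in $a$, while $\chi(a)v(b)$ varies by $2$ for some $b$. So the distance is at least $1$.

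(b) Let $D=\hat R-R^i$. By (1), $|\langle D(a,\cdot)-D(a',\cdot),y_h\rangle|\le2\,\mathrm{err}(\hat R)$ for all $a,a',h$. Hence $|D(a,b)-D(a',b)|\le2\,\mathrm{err}(\hat R)/\omega$. Take for $f(b)$ the midpoint of the range of $D(\cdot,b)$. □

## 4. Runs of Multi-agent Soft Policy Iteration

### 4.1. Reducing the Agents to a Single Softmax Map

**Lemma 4.1.** *Let $s$ be uncontrolled, let $\Omega$ be the set of joint actions, and let $x_h=\boldsymbol\pi_h(\cdot|s)$. There is $K\in[0,N\beta]^{\Omega\times\Omega}$ with $x_{h+1}=\mathrm{softmax}(Kx_h)$ for all $h$.*

*Proof.* Put $K(\boldsymbol a,\boldsymbol a')=\beta\sum_jR^j(s,a^j,\boldsymbol a'^{-j})$. Then $(Kx_h)(\boldsymbol a)$ is a sum of functions of the individual $a^j$. Its softmax is the product of the updates (1). □

### 4.2. Every Run Is Nearly Flat

**Theorem 4.2.** *Let $\Omega$ be finite, $B\ge2$ and $K\in[0,B]^{\Omega\times\Omega}$. Let $x_{h+1}=\mathrm{softmax}(Kx_h)$, from any distribution $x_0$. For all integers $m,k\ge1$ there is a linear subspace of dimension at most $k\exp(100\,mB^2\ln B)$ that lies within $\ell_1$-distance $k^{-m/2}$ of every $x_h$.*

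*Proof.* See Appendix A. □

The bound does not involve $|\Omega|$. For fixed $B$, the proof covers the run by $e^{O(m)}$ small balls. On each ball, $m$ consecutive updates lift to a product of $m$ Hilbert–Schmidt operators, and each factor gains $k^{-1/2}$ in the $k$-th singular value.

### 4.3. Runs with Large Spread

**Theorem 4.3.** *There are absolute constants $c_1,C_1,d_0>0$ with the following property. Let $d\ge d_0$, $1\le k\le c_1d$ and $m\ge1$ be integers, and let*
$$\beta\ge C_1\sqrt d\,\ln d,\qquad n=(2d+1)\binom{\lfloor c_1d\rfloor}{k}^m .$$
*Then $\omega\ge(5d)^{-11km^2}$ holds*

*(a) for both agents, in some symmetric $n\times n$ matrix game with a suitable common initial policy;*

*(b) for agent 1, in some $2n\times n$ matrix game with uniform initial policies.*

*In both cases the first $O(nkm^2\ln d)$ rounds already give this spread.*

*Proof.* See Appendix B. □

An action in these games has two components. The first runs a chaotic map whose predecessors can be chosen with about $c_1d$ free bits. The second is a word of length $m$, on which a weak shift register stores products of features of the last $m$ rounds.

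## 5. Error Bound Analysis

### 5.1. A Lower Bound for Reward Recovery

**Theorem 5.1.** *Consider any Markov game that satisfies Assumption 3.1 and has an uncontrolled state, with any initial policies. Put $B=\max\{2,N\beta\}$, suppose $\ln n\ge400B^2\ln B$, and let*
$$\delta_n=\exp\Big(-\frac{\ln^2n}{6400\,B^2\ln B}\Big).$$
*There is a reward $\hat R$ with values in $[-1,2]$ and $\mathrm{dist}(\hat R,R^i)\ge1$ that changes $\widetilde Q^i_h$ by at most $\delta_n/(1-\gamma)$ in every round and state. In particular,*
$$\kappa\ge\frac{1-\gamma}{2\delta_n}.$$

*Proof.* Apply Lemma 4.1 and Theorem 4.2 with $k=\lceil n^{1/4}\rceil$ and $m=\lfloor\ln n/(400B^2\ln B)\rfloor$. Then $m\ge\ln n/(800B^2\ln B)$. The subspace has dimension at most $2\sqrt n<n$, and the distance is at most $n^{-m/8}\le\delta_n$. Marginalization is linear and does not increase $\ell_1$ norms. So all $y_h$ lie within $\delta_n$ of a subspace $E\subset\mathbb R^n$ with $\dim E\le2\sqrt n$. Choose $v\perp E$ with $\|v\|_\infty=1$ and apply Lemma 3.7(a). □

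The error need not be confined to a few entries. If $v$ is a vertex of $E^\perp\cap[-1,1]^n$, then at least $n-2\sqrt n$ of its coordinates equal $\pm1$.

**Corollary 5.2.** *In the setting of Theorem 5.1, suppose an observer knows only that rewards lie in $[-1,2]$ and that agents evaluate $\widetilde Q_h$ with uniform error at most $\delta_n/(1-\gamma)$. Given the transitions and all policies of the run exactly, it cannot guarantee a reward error below $1/2$.*

*Proof.* The same policies are consistent with both $R^i$ and $\hat R$, and $\mathrm{dist}$ satisfies the triangle inequality. □

### 5.2. Tightness

Let $\kappa^*(n,\beta)$ be the infimum of the condition number of agent 1 over two-agent matrix games with uniform initial policies in which agent 2 has $n$ actions.

**Theorem 5.3.** *There is an absolute constant $\beta_0$ such that, for every fixed $\beta\ge\beta_0$,*
$$\ln\kappa^*(n,\beta)\ge\frac{c\ln^2n}{\beta^2\ln\beta}\ \text{ for all large }n,\qquad \ln\kappa^*(n,\beta)\le\frac{C\ln^3\beta\,\ln^2n}{\beta^2}\ \text{ for infinitely many }n .$$

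*Proof.* The first bound is Theorem 5.1 with $\gamma=0$. For the second, take $d=\lfloor c'\beta^2/\ln^2\beta\rfloor$, with an absolute $c'$ so small that $C_1\sqrt d\ln d\le\beta$. Take $k=\lfloor c_1d/2\rfloor$ and any $m\ge1$. Then $n\ge2^{km}$. Theorem 4.3(b) and Lemma 3.7(b) give
$$\ln\kappa^*\le11km^2\ln(5d)\le\frac{11\ln(5d)}{k}\,\log_2^2n .$$
This has the stated order. □

### 5.3. The Threshold for Polynomial Conditioning

**Theorem 5.4.** *(a) If $\beta_n=o(\sqrt{\ln n/\ln\ln n})$, then $\kappa^*(n,\beta_n)$ grows faster than every power of $n$.*

*(b) For each $\eta\in(0,1/2)$ there are infinitely many $n$ such that $\kappa^*(n,\beta)\le n^{12/\eta}$ for all $\beta\ge(\ln n)^{1/2+\eta}$.*

*Proof.* In (a) we have $B^2\ln B=o(\ln n)$, and Theorem 5.1 applies. For (b), use Theorem 4.3(b) with $m=1$, $k=\lfloor\lfloor c_1d\rfloor^{1-\eta}\rfloor$ and $d$ large. Then $\ln n\ge\eta k\ln\lfloor c_1d\rfloor$, so $11k\ln(5d)\le(12/\eta)\ln n$ and $\ln n\ge d^{1-\eta}$. Since $(1-\eta)(1/2+\eta)>1/2$, we also have $(\ln n)^{1/2+\eta}\ge C_1\sqrt d\ln d$. Conclude with Lemma 3.7(b). □

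*Remark 5.5.* Theorem 5.3 needs some lower bound on $\beta$. The derivative of softmax in a direction $f$ has $\ell_1$ norm at most $(\max f-\min f)/2$. So in a two-agent matrix game the update (1) is $(\beta/2)$-Lipschitz in $\ell_1$, and $\|y_h-y_{n-2}\|_1\le2(\beta/2)^{n-2}$ for $h\ge n-2$. A vector orthogonal to $y_0,\dots,y_{n-2}$ gives $\kappa\ge(2/\beta)^{n-2}/4$, which is exponential for $\beta<2$.

## 6. Discussion on Generalization

Theorem 5.1 limits error bounds based on one-step predictions. Through Corollary 5.2 it also limits every observer that must tolerate small evaluation errors. It is not a sample complexity bound for an observer that trusts the learners to be exact, since chaos might amplify a tiny discrepancy over many rounds. Likewise, Theorem 4.3 concerns the exact run, and we do not claim that this run is stable under perturbation. The results are asymptotic, and the constants are large.

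The lower bound concerns tabular candidates, and a restricted reward class may exclude $\hat R$. It also needs one uncontrolled state. At other states the update contains continuation values, whose entropy terms can grow with the number of actions. Games in which all states are controlled remain open.

## 7. Conclusion

In matrix games with a fixed entropy coefficient and a fixed number of agents, the error bound of MA-LfL cannot be extended to tabular joint-action rewards with a polynomial constant, however the game is chosen. For two agents and a small enough coefficient, the best constant is $n^{\Theta(\log n)}$ along an infinite sequence of sizes. It remains to close the polylogarithmic gap in $\beta$ and to find the best case for learning rules with memory.

## A. Proof of the flatness bound

Let $\Delta$ be the simplex on $\Omega$ and let $F(x)=\mathrm{softmax}(Kx)$.

### A.1. Covering the run

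**Lemma A.1.** *For $t\ge1$, the set $F^{t+1}(\Delta)$ is covered by at most $e^{3B^2t}$ balls of $\ell_1$-radius $3B2^{-t/2}$ with centres in $\Delta$.*

*Proof.* Define random distributions $q_j$ as follows. The distribution $q_0$ is uniform. Given $q_j$, draw $2^j$ independent samples from it, let $\hat x$ be their empirical distribution, and put $q_{j+1}=F(\hat x)$. Let $D_j=2^{-j}B^2$. We claim that, conditionally on $q_j$, for each $x\in\Delta$,
$$D_{\rm KL}(x\|q_j)\le D_j\quad\Longrightarrow\quad \Pr\big[D_{\rm KL}(F(x)\|q_{j+1})\le D_{j+1}\big]\ge e^{-3B^2}.\tag{2}$$

Suppose first that the samples are drawn from $x$ instead. With $\xi=K(\hat x-x)$,
$$D_{\rm KL}(F(x)\|F(\hat x))=\ln\sum_aF(x)_ae^{\xi_a}-\sum_aF(x)_a\xi_a .$$
We have $\mathbb E\xi_a=0$, and Hoeffding's lemma gives $\mathbb Ee^{\xi_a}\le e^{D_j/8}$. By Jensen's inequality the divergence has mean at most $D_j/8$. So the event in (2) has probability at least $1/2$ under sampling from $x$.

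Let $p$ be its probability under sampling from $q_j$. Data processing gives
$$B^2\ge2^jD_{\rm KL}(x\|q_j)\ge\tfrac12\ln(1/p)-\ln2 .$$
Thus $p\ge e^{-2B^2}/4\ge e^{-3B^2}$, which proves (2).

Every $x\in F(\Delta)$ satisfies $x\le e^Bq_0$, so $D_{\rm KL}(x\|q_0)\le B\le D_0$. Iterate (2) and apply Pinsker's inequality. For each point of $F^{t+1}(\Delta)$, the distribution $q_t$ falls within $\sqrt2B2^{-t/2}$ of it with probability at least $e^{-3B^2t}$. These events are disjoint for points more than $3B2^{-t/2}$ apart. A maximal set with this separation therefore has at most $e^{3B^2t}$ points, and it gives the cover. □

### A.2. Flattening a small ball

We use the inequality of Horn (1950): the singular values of compact operators on a Hilbert space satisfy $\prod_{l\le k}s_l(AA')\le\prod_{l\le k}s_l(A)s_l(A')$.

**Lemma A.2.** *Let $\bar x\in\Delta$, $m,k\ge1$ and $\rho=(6B)^{-m-1}$. There is a subspace of dimension at most $k$ that lies within $\ell_1$-distance $k^{-m/2}$ of $F^{m+1}(x)$, for every $x\in\Delta$ with $\|x-\bar x\|_1\le\rho$.*

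*Proof.* For $0\le j\le m$ put
$$p_j=F^{j+1}(\bar x),\qquad z_j=\frac{F^{j+1}(x)-p_j}{\sqrt{p_j}},\qquad r_j=(6B)^{j-m},$$
with coordinatewise operations. Since $x-\bar x$ sums to zero, $\|K(x-\bar x)\|_\infty\le B\rho/2$. Hence $F(x)/p_0\in[e^{-B\rho},e^{B\rho}]$ and $\|z_0\|_2\le2B\rho\le r_0/2$.

*Power series.* Consider sequences $f=(f_l)_{l\ge0}$ of tensors $f_l\in(\mathbb R^\Omega)^{\otimes l}$, with $\|f\|_r=\sum_lr^l\|f_l\|_2<\infty$. They form a Banach algebra under the tensor product. For $\|z\|_2\le r$, the evaluation $f(z)=\sum_l\langle f_l,z^{\otimes l}\rangle$ is multiplicative, and $|f(z)|\le\|f\|_r$.

Fix $j<m$ and write $r=r_j$, so that $Br\le1/6$. The linear form $\ell_a(z)=\sum_bK(a,b)\sqrt{p_j(b)}\,z(b)$ has $\|\ell_a\|_r\le Br$. Put
$$e_a=\exp(\ell_a)-1,\qquad \bar e=\sum_ap_{j+1}(a)e_a,\qquad f^a=(e_a-\bar e)\sum_{l\ge0}(-\bar e)^l .$$
Both $e_a$ and $\bar e$ have norm at most $e^{Br}-1\le1.1Br\le0.2$. So $f^a$ has no constant term, and
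$$\|f^a\|_r\le2.2Br/0.8\le r_{j+1}/2 .$$
By the definition of softmax, $z_{j+1}(a)=\sqrt{p_{j+1}(a)}\,f^a(z_j)$ whenever $\|z_j\|_2\le r_j$. By induction, $\|z_j\|_2\le r_j/2$ for all $j\le m$.

*Lifting.* In the Hilbert space $\bigoplus_{l\ge1}(\mathbb R^\Omega)^{\otimes l}$, let $\Phi_j=(z_j^{\otimes l}/r_j^l)_{l\ge1}$. Then $\|\Phi_j\|\le1$. The coordinate $(a_1,\dots,a_l)$ of $\Phi_{j+1}$ is
$$r_{j+1}^{-l}\sqrt{p_{j+1}(a_1)\cdots p_{j+1}(a_l)}\;(f^{a_1}\cdots f^{a_l})(z_j).$$
For a series $f$ without constant term, $f(z_j)$ is a linear functional of $\Phi_j$ of norm $(\sum_lr^{2l}\|f_l\|_2^2)^{1/2}\le\|f\|_r$. The coordinate above is therefore a linear functional of $\Phi_j$ with squared norm at most $4^{-l}p_{j+1}(a_1)\cdots p_{j+1}(a_l)$. Over all coordinates these bounds sum to $\sum_{l\ge1}4^{-l}<1$. Hence $\Phi_{j+1}=A_j\Phi_j$, where $A_j$ does not depend on $x$ and has Hilbert–Schmidt norm at most $1$.

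*Singular values.* The inequality of arithmetic and geometric means gives $\prod_{l\le k}s_l(A_j)\le k^{-k/2}$. By Horn's inequality, $s_k(A_{m-1}\cdots A_0)\le k^{-m/2}$. Since $r_m=1$, the vector $z_m$ is the first component of $\Phi_m$. It thus lies within Euclidean distance $k^{-m/2}$ of a fixed subspace of dimension at most $k-1$. Finally, $F^{m+1}(x)=p_m+\sqrt{p_m}\,z_m$, and $\|\sqrt{p_m}\,z\|_1\le\|z\|_2$ for every $z$. □

*Proof of Theorem 4.2.* Let $t=\lceil2(m+2)\log_2(6B)\rceil$. Then $3B2^{-t/2}\le(6B)^{-m-1}$, and $t\le33m\ln B$ because $B\ge2$. For $h\ge t+m+2$, the point $x_{h-m-1}$ lies in one of the balls of Lemma A.1. Add up the subspaces that Lemma A.2 gives for these balls, together with the span of $x_0,\dots,x_{t+m+1}$. The dimension is at most
$$ke^{3B^2t}+t+m+2\le2ke^{3B^2t}\le k\exp(100\,mB^2\ln B).\qquad□$$

## B. Construction of the games with large spread

Throughout, $d$ exceeds a sufficiently large absolute constant. We use Kashin's theorem in its probabilistic form (Kashin, 1977; Szarek, 1978; see Ball, 1997, Lecture 4). There is an absolute $c_0\in(0,1]$ such that a Haar-random orthogonal $d\times d$ matrix $U$ satisfies, with probability at least $1/2$,
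$$\|z\|_1+\|U^\top z\|_1\ge c_0\sqrt d\,\|z\|_2\quad\text{for all }z\in\mathbb R^d.\tag{3}$$
The spherical cap bound gives $\Pr[|U_{jl}|>t]\le2e^{-dt^2/2}$. So we may fix an orthogonal $U$ that satisfies (3) and $\max_{j,l}|U_{jl}|\le3\sqrt{\ln d/d}$. Put
$$c_1=c_0^2/9,\qquad I=\{1,\dots,\lfloor c_1d\rfloor\},\qquad \tau=1+8\sqrt{\ln d},\qquad g=20\tau .$$

### B.1. The chaotic component

Let $\mathcal C=\{0\}\cup(\{1,\dots,d\}\times\{+,-\})$. For $o\in\mathcal C$ and $1\le j\le d$, define
$$\phi_j(o)=d\,\mathbf 1[o\in\{(j,+),(j,-)\}]-\tfrac23,\qquad \psi_j(o)=\mathbf 1[o=(j,+)]-\mathbf 1[o=(j,-)] .$$
The functions $1,\phi_j,\psi_j$ form a basis of $\mathbb R^{\mathcal C}$, and $\|\phi(o)\|_1\le2d$. For $u\in\mathbb R^d$ let $Z(u)=d+\sum_j\cosh u_j$, and define the distribution
$$p_u(0)=\frac d{Z(u)},\qquad p_u(j,\pm)=\frac{e^{\pm u_j}}{2Z(u)} .$$
The means of $\phi_j$ and $\psi_j$ under $p_u$ are
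$$\bar\phi_j(u)=\frac{d\cosh u_j}{Z(u)}-\frac23,\qquad \bar\psi_j(u)=\frac{\sinh u_j}{Z(u)} .$$
We always have $\|\bar\psi(u)\|_1\le1$. If all $|u_j|$ lie in $[1,2]$, then $|\bar\psi_j(u)|\ge1/(5d)$.

Define scores by $K_0(0,o')=\ln(2d)$ and $K_0((j,\pm),o')=\pm g\,(U^\top\phi(o'))_j$. They are $O(\sqrt d\ln d)$ in absolute value, and
$$\mathrm{softmax}(K_0p_u)=p_{T(u)},\qquad\text{where } T(u)=g\,U^\top\bar\phi(u).$$

Call $u$ *admissible* if $1\le|u_j|\le2$ for all $j$ and $\|Uu\|_\infty\le\tau$. A *predecessor* of $u'$ is an admissible $u$ with $T(u)=u'$. Products of vectors below are coordinatewise.

**Lemma B.1.** *Admissible points exist. For each admissible $u'$ there is $\varrho\in[1,2]^d$ with $T(\sigma\varrho)=u'$ for all $\sigma\in\{\pm1\}^d$. Moreover:*

*(a) for each $y\in\mathbb R^d$, some admissible $\sigma\varrho$ has $\langle y,\sigma\rangle\ge\|y\|_2/2$;*

*(b) every choice of signs on $I$ extends to a $\sigma$ for which $\sigma\varrho$ is admissible.*

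*Proof.* Let $\varrho\in[1,2]^d$ be arbitrary, and let $\sigma$ have independent coordinates. By Hoeffding's inequality, each coordinate of $U(\sigma\varrho)$ deviates from its mean by more than $8\sqrt{\ln d}$ with probability at most $2d^{-8}$. Hence
$$\|U\,\mathbb E[\sigma\varrho]\|_\infty\le1\quad\Longrightarrow\quad\Pr[\sigma\varrho\text{ is admissible}]\ge1-2d^{-7}.\tag{4}$$
Uniform signs show that admissible points exist.

Given an admissible $u'$, put $\xi=Uu'/g$, so that $\|\xi\|_\infty\le1/20$. Let $\bar\xi$ be the mean of its coordinates. Define $\varrho_j>0$ by
$$\cosh\varrho_j=\frac{2/3+\xi_j}{1/3-\bar\xi}\in\Big[\frac{37}{23},\frac{43}{17}\Big]\subset[\cosh1,\cosh2].$$
Then $Z(\sigma\varrho)=d/(1/3-\bar\xi)$ and $\bar\phi(\sigma\varrho)=\xi$. So $T(\sigma\varrho)=u'$.

(a) For uniform signs, $\mathbb E\langle y,\sigma\rangle^2=\|y\|_2^2$. By (4), inadmissible signs contribute at most $2d^{-6}\|y\|_2^2$. So some admissible $\sigma\varrho$ has $|\langle y,\sigma\rangle|\ge\|y\|_2/2$. Negating $\sigma$ preserves admissibility.

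(b) Let $J$ be the complement of $I$, and let $t=(\sigma_j\varrho_j)_{j\in I}$. We claim that $\|U(t,t')\|_\infty\le1$ for some $t'\in[-1,1]^J$. Otherwise, separation of compact convex sets gives $z$ with $\langle z,U(t,t')\rangle>\|z\|_1$ for all such $t'$. Put $y=U^\top z$ and minimize over $t'$. This gives $2\|y_I\|_1-\|y_J\|_1>\|z\|_1$. By (3),
$$c_0\sqrt d\,\|z\|_2\le\|z\|_1+\|y\|_1<3\|y_I\|_1\le3\sqrt{|I|}\,\|z\|_2\le c_0\sqrt d\,\|z\|_2 ,$$
a contradiction. Now draw the signs on $J$ independently with $\mathbb E[\sigma_j\varrho_j]=t'_j$, and apply (4). □

A *letter* is a $k$-element subset of $I$. For a letter $A$, let $G_u(A)$ be $\exp(\sum_{j\in A}\bar\psi_j(u))$ divided by the mean of this quantity over all letters. Thus $G_u$ has mean $1$ and $0<G_u\le e^2$.

**Lemma B.2.** *Let $u''$ be admissible.*

*(a) For each $f\in\mathbb R^{\mathcal C}$, some predecessor $u$ of a predecessor of $u''$ has $|\langle f,p_u\rangle|\ge d^{-2}\|f\|_\infty$.*

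*(b) For each function $f$ on letters, some predecessor $u$ of $u''$ has $|\langle f,G_u\rangle|\ge e^{-1}(5d)^{-k}\|f\|_\infty$.*

*Proof.* (a) Write $f=f_0+\langle\lambda,\phi\rangle+\langle\mu,\psi\rangle$. After negating $f$ if necessary, $f_0\ge0$. Then $\|f\|_\infty\le f_0+2d\|\lambda\|_2+\|\mu\|_2$. By Lemma B.1(a), some predecessor $u'$ of $u''$ has $\langle U^\top\lambda,u'\rangle\ge\|\lambda\|_2/2$. By the same lemma, some predecessor $u$ of $u'$ has $\langle\mu,\bar\psi(u)\rangle\ge\|\mu\|_2/(10d)$. Since $\bar\phi(u)=Uu'/g$,
$$\langle f,p_u\rangle\ge f_0+\frac{\|\lambda\|_2}{2g}+\frac{\|\mu\|_2}{10d}\ge\frac{\|f\|_\infty}{4dg}\ge\frac{\|f\|_\infty}{d^2}.$$

(b) For $u=\sigma\varrho$, the numerator of $\langle f,G_u\rangle$ is
$$\sum_Af(A)\prod_{j\in A}\big(\cosh\bar\psi_j(\varrho)+\sigma_j\sinh\bar\psi_j(\varrho)\big).$$
This is a multilinear polynomial in the signs on $I$. All letters have size $k$, so the coefficient of $\prod_{j\in A}\sigma_j$ is $f(A)\prod_{j\in A}\sinh\bar\psi_j(\varrho)$. The maximum modulus of a multilinear polynomial on the cube is at least that of any coefficient. So some signs on $I$ give modulus at least $(5d)^{-k}\|f\|_\infty$. Extend them by Lemma B.1(b). The denominator is at most $e$. □

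### B.2. The shift register

Let $w=(w_1,\dots,w_m)$ range over the $M=\binom{|I|}{k}^m$ words of $m$ letters. Fix a letter $A_*$ and put $w^+=(w_2,\dots,w_m,A_*)$. The actions are the $n=(2d+1)M$ pairs $(o,w)$. Set
$$\Lambda=(5d)^{km},\qquad\varepsilon=\Lambda^{-11},$$
so that $M\le\Lambda$ and $n\le\Lambda^2$. The score of action $(o,w)$ against action $(o',w')$ is
$$K\big((o,w),(o',w')\big)=K_0(o,o')+\sum_{j\in w_1}\psi_j(o')+\varepsilon M\,\mathbf 1[w'=w^+].$$
Both agents receive the reward $1/2+K/\beta$, with their own action as first argument. It lies in $[0,1]$ if $C_1$ is large enough.

Start both agents at $x_0=p_{u_0}\otimes(Y_0/M)$ with $Y_0\equiv1$. The point $u_0$ is chosen in Section B.3. The score is additive in $o$ and $w$, so the softmax factorizes. Both agents therefore play $x_h=p_{u_h}\otimes(Y_h/M)$ in round $h$, where
$$u_{h+1}=T(u_h),\qquad Y_{h+1}(w)=G_{u_h}(w_1)\,e^{\varepsilon Y_h(w^+)}/\nu_h,\tag{5}$$
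and $\nu_h$ makes the mean of $Y_{h+1}$ equal to $1$. Since $\varepsilon M\le1$, the scores of the words lie in $[-1,2]$. Hence $Y_h\le e^3<21$, and $1\le\nu_h\le e^{21\varepsilon}$.

Let $E_j$ be the operator that averages a function of $w$ over all letters after the $j$-th. Define
$$L=E_0+\sum_{j=1}^m\varepsilon^{1-j}(\mathrm{Id}-E_{j-1}).$$
This matrix is symmetric, and its absolute row sums are at most $3m\varepsilon^{1-m}$.

**Lemma B.3.** *Let $h\ge m$ and $\Gamma_j(w)=\prod_{l=1}^jG_{u_{h-l}}(w_l)$. Then $\|LY_h-\Gamma_m\|_\infty\le\Lambda^2\varepsilon$.*

*Proof.* Let $\theta$ denote factors in $[e^{-21\varepsilon},e^{21\varepsilon}]$, possibly different at each occurrence. By (5), $Y_{t+1}(w)=\theta\,G_{u_t}(w_1)$. If $w_1=w_1'$, then (5) and the mean value theorem give
$$Y_{t+1}(w)-Y_{t+1}(w')=\theta\,\varepsilon\,G_{u_t}(w_1)\big(Y_t(w^+)-Y_t(w'^+)\big).$$
Let $w$ and $w'$ agree in their first $j-1$ letters. Use the second identity $j-1$ times, and then the first identity on each of the two remaining terms. Since $\Gamma_j\le e^{2m}$ and $e^{21m\varepsilon}-1\le42m\varepsilon$, we obtain
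$$\big|\varepsilon^{1-j}(Y_h(w)-Y_h(w'))-(\Gamma_j(w)-\Gamma_j(w'))\big|\le84\,m\,e^{2m}\varepsilon .$$
Average over all such $w'$. The mean of $\Gamma_j(w')$ is $\Gamma_{j-1}(w)$. So $\varepsilon^{1-j}(\mathrm{Id}-E_{j-1})Y_h$ is within the same error of $\Gamma_j-\Gamma_{j-1}$. Sum over $j$ and use $E_0Y_h=1=\Gamma_0$. The total error is at most $84m^2e^{2m}\varepsilon\le\Lambda^2\varepsilon$. □

### B.3. Choosing the run

For $h\ge m$ put
$$\Psi_h=p_{u_h}\otimes G_{u_{h-1}}\otimes\dots\otimes G_{u_{h-m}}\in\mathbb R^n .$$
It depends only on $u_{h-m},\dots,u_h$, and $\|\Psi_h\|_2\le\|\Psi_h\|_1=M\le\Lambda$.

**Lemma B.4.** *There are an admissible $u_0$ and a set $H$ of even rounds, all between $m$ and $O(nm\ln\Lambda)$, such that $\max_{h\in H}|\langle v,\Psi_h\rangle|\ge\Lambda^{-7}\|v\|_\infty$ for all $v\in\mathbb R^n$.*

*Proof.* We build the orbit backwards in blocks, starting from any admissible point.

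Suppose a vector $v$ with $\|v\|_2=1$ is given, and call the current earliest point $u_{h+2}$. Some entry $v(o^*,w^*)$ has modulus at least $1/\Lambda$. Apply Lemma B.2(a) to $v(\cdot,w^*)$ to choose $u_{h+1}$ and $u_h$, and contract the first index of $v$ with $p_{u_h}$. In the resulting tensor fix the letters $w_2^*,\dots,w_m^*$. Apply Lemma B.2(b) to the remaining function of $w_1$ to choose $u_{h-1}$, and contract that index with $G_{u_{h-1}}$. Continuing through all the letters gives
$$|\langle v,\Psi_h\rangle|\ge\Lambda^{-1}d^{-2}e^{-m}(5d)^{-km}\ge\Lambda^{-5}.$$
Mark the point $u_h$, and prepend $m$ further arbitrary predecessors. The block has $2m+2$ new points. Later blocks do not alter its vector $\Psi_h$.

Let $\lambda=\Lambda^{-10}/2$ and $V=\lambda\,\mathrm{Id}+\sum\Psi\Psi^\top$, where the sum runs over the points marked so far. While some unit vector $v$ has $v^\top Vv<2\lambda$, add a block for this $v$. Its vector $\Psi$ multiplies $\det V$ by
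$$1+\Psi^\top V^{-1}\Psi\ge1+\frac{\langle v,\Psi\rangle^2}{v^\top Vv}\ge2 .$$
After $t$ blocks, $\det V\le(\operatorname{tr}V/n)^n$ gives $2^{t/n}\le1+2\Lambda^{12}t/n$. So the process stops with $t=O(n\ln\Lambda)$, and in particular $2t\le\Lambda^4$.

At that time $\sum\langle v,\Psi\rangle^2\ge\lambda\|v\|_2^2$ for every $v$. One of the $t$ terms is then at least $\Lambda^{-14}\|v\|_\infty^2$. Number the points from the earliest one, $u_0$. The marked rounds are $2m+l(2m+2)$ for $0\le l<t$. □

*Proof of Theorem 4.3.* (a) Take $u_0$ and $H$ from Lemma B.4, and let $\mathbf L=\mathrm{Id}\otimes ML$. This matrix is symmetric, and $\mathbf Lx_h=p_{u_h}\otimes LY_h$. Lemma B.3 gives $\|\mathbf Lx_h-\Psi_h\|_1\le M\Lambda^2\varepsilon\le\Lambda^{-8}$ for $h\in H$. Therefore
$$\max_{h\in H}|\langle\mathbf Lv,x_h\rangle|\ge\tfrac12\Lambda^{-7}\|v\|_\infty\quad\text{for all }v .$$
In particular $\mathbf L$ is injective, so every vector has the form $\mathbf Lv$. Also $\|\mathbf Lv\|_\infty\le3mM\varepsilon^{1-m}\|v\|_\infty\le\Lambda^2\varepsilon^{1-m}\|v\|_\infty$. It follows that
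$$\omega\ge\tfrac12\Lambda^{-9}\varepsilon^{m-1}\ge\varepsilon^m=(5d)^{-11km^2}.$$
Only rounds in $H$ were used, and these are $O(nkm^2\ln d)$.

(b) Give agent 1 the actions $(a,\iota)$, where $a$ is an action of the game in (a) and $\iota\in\{0,1\}$. Let $\xi=\ln(nx_0)-K\mathbf 1/n$. When agent 2 plays $b$, the scores are
$$K(a,b)+\iota\ln3\quad\text{for agent 1},\qquad K(b,a)+(3-4\iota)\,\xi(b)\quad\text{for agent 2}.$$
Since $u_0$ is admissible, $|\ln(nx_0)|=O(\ln d)$. All scores are therefore still $O(\sqrt d\ln d)$, and they give rewards in $[0,1]$ as before.

Start from uniform policies. The mean of $\iota$ is $1/2$ in round $0$ and $3/4$ in every later round. So the mean of $3-4\iota$ is $1$ in round $0$ and $0$ afterwards. Agent 2 thus plays $x_0$ in round $1$. The $a$-marginal of agent 1 is $x_1$ in round $2$, agent 2 plays $x_2$ in round $3$, and so on. In particular, agent 2 plays $x_h$ in round $h+1$ for every even $h$. All rounds in $H$ are even, so the bound from (a) holds for agent 1. □
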